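\documentclass[final]{siamltex}
\usepackage{amsmath,amsfonts,amssymb}

\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\z{\mathbf{z}}
\def\w{\mathbf{w}}
\def\uu{\mathbf{u}}
\def\vv{\mathbf{v}}
\def\s{\sigma}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\Sph{\mathbb{S}}
\def\NN{\mathcal{N}}
\def\EE{\mathcal{E}}
\def\Span{\mathrm{Span}}

\title{A Short Proof of Parameter Space Reduction and Universal
Approximation for ReLU and Binary Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For neural networks (NNs) with one hidden layer of rectified linear units
(ReLU) or binary units, Qin, Zhou and Xiu proved that nothing is lost by
taking unit weight vectors and, on a bounded domain, bounded thresholds. The
constrained networks represent the same functions as the unconstrained ones,
and they approximate every continuous function. We give a short proof of both
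assertions that quotes no approximation theorem. One argument covers both
activation functions, on bounded and unbounded domains. The first assertion
follows from asking whether the hyperplane of a neuron meets a ball, and the
second from two explicit series. The reduction extends to several hidden
layers, with zero thresholds after the first.
\end{abstract}

\section{Introduction}\label{sec:intro}

Neural networks (NNs) are highly redundant in their parameters, and it is
natural to ask how far the parameters can be restricted without losing any
function. Approximation by NNs has a large literature, for which we refer to
the survey \cite{Pinkus99}.

A neuron with activation function $\s$, weight vector $\w$ and threshold $b$
sends an input $\x\in\R^d$ to
\begin{equation}
\s(\w\cdot\x+b).
\end{equation}
For the rectified linear unit (ReLU) and the binary activation function, Qin,
Zhou and Xiu \cite[Theorems 3.2 and 3.3]{QZX} showed that the span of these
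functions is unchanged by the constraint $\|\w\|=1$. On a compact set $D$ one
may also impose $|b|\le\sup_{\x\in D}\|\x\|$. In both cases the constrained
networks are universal approximators. Their proof rewrites a network twice,
once for the weights and once for the thresholds, with several cases each
time. It then obtains approximation from the theorem of Leshno, Lin, Pinkus and
Schocken \cite{LLPS} and the Tietze extension theorem.

The aim of this paper is to prove the same theorems directly. There are three
steps, each a paragraph long.
\begin{enumerate}
\item A neuron whose hyperplane meets the ball around $D$ satisfies the
constraints after rescaling. Such neurons also generate all the others.
\item A geometrically weighted sum of translates of $\s$ agrees with $e^t$ on a
grid. Being monotone, it is close to $e^t$ between the grid points.
\item A normalized Gaussian average of samples of the target function is a
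quotient of two sums of exponentials. A geometric series removes the
denominator.
\end{enumerate}
From analysis we use only the comparison test for series and the basic
properties of continuous functions on intervals and compact sets. We need no
integration or differentiation, and none of the theorems of
Stone--Weierstrass, Hahn--Banach or Tietze. Each step has antecedents, which
are credited in Section \ref{sec:compare}.

Section \ref{sec:single} contains the first step. Section \ref{sec:universal}
contains the other two, the main theorem, and a comparison with earlier proofs.
The remaining material is not needed for the main theorem: Section
\ref{sec:multiple} treats deeper networks, and Section \ref{sec:examples} gives
examples.

\section{Constraints for a Single Hidden Layer}\label{sec:single}

A network with one hidden layer of width $n$ is a function
\begin{equation}\label{net}
N(\x)=\sum_{j=1}^n c_j\,\s(\w_j\cdot\x+b_j),
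\qquad \w_j\in\R^d,\quad b_j,c_j\in\R.
\end{equation}
Throughout, $\s$ is one of the two nondecreasing functions given by
\begin{equation}\label{sigma}
\s(t)=\begin{cases} t^p, & t>0,\\ 0, & t<0,\end{cases}
\end{equation}
where $p=1$ and $\s(0)=0$ for the ReLU, and $p=0$ and $\s(0)=\frac12$ for the
binary function. Two identities, valid for all $t\in\R$, are immediate.
\begin{itemize}
\item Scaling:
\begin{equation}\label{scale}
\s(\alpha t)=\alpha^p\s(t),\qquad \alpha>0.
\end{equation}
\item Reflection, with the convention $t^0\equiv1$:
\begin{equation}\label{reflect}
\s(t)+(-1)^p\s(-t)=t^p.
\end{equation}
\end{itemize}

Let $D\subseteq\R^d$ be any set containing a nonzero point. With $\|\cdot\|$
the Euclidean norm, put
\begin{equation}\label{XB}
X_B=\sup_{\x\in D}\|\x\|\in(0,\infty],
\qquad \Theta=\{b\in\R:|b|\le X_B\}.
\end{equation}
We allow $X_B=\infty$, so that the case $D=\R^d$, $\Theta=\R$ needs no separate
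argument. The set $D=\{\mathbf 0\}$ is dealt with in Section
\ref{sec:degenerate}.

\subsection{Weight and threshold constraints}

The two constraints can be imposed at the same time.

\begin{proposition}\label{prop:reduce}
Every network \eqref{net} agrees on $D$ with a network
\begin{equation}\label{cnet}
\widehat N(\x)=\sum_{j=1}^{\hat n}\hat c_j\,\s(\hat\w_j\cdot\x+\hat b_j),
\qquad \|\hat\w_j\|=1,\quad \hat b_j\in\Theta.
\end{equation}
\end{proposition}

\begin{proof}
Let $V$ be the linear space of the functions \eqref{cnet} on the convex set
$B=\{\x\in\R^d:\|\x\|\le X_B\}\supseteq D$. We show that $\s(\ell)\in V$ for
every $\ell(\x)=\w\cdot\x+b$.

Suppose that $\w\neq\mathbf 0$ and that $\ell$ has a zero $\z\in B$. Then
$|b|=|\w\cdot\z|\le\|\w\|X_B$, so
\[
\s(\pm\ell)=\|\w\|^p\,\s\bigl(\pm\ell/\|\w\|\bigr)\in V,
\]
and $\ell^p\in V$ by \eqref{reflect}. Taking for $\ell$ the functions
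$x_1,\dots,x_d$ and $x_1-r$, with $0<r<X_B$, we see that $V$ contains all
polynomials of degree at most $p$.

Any other $\ell$ has constant sign on $B$. Then $\s(\ell)$ is, on $B$, a
polynomial of degree at most $p$, so it too lies in $V$.
\end{proof}

\subsection{Width of the constrained network}

The same argument shows that the constraints cost at most one neuron on a
bounded domain. Related counts for ReLU networks on all of $\R^d$ appear in
\cite{DK}.

\begin{corollary}\label{cor:width}
If $X_B<\infty$, one can take $\hat n\le n+1$ in \eqref{cnet}.
\end{corollary}

\begin{proof}
Each neuron of the first kind in the preceding proof becomes one constrained
neuron. The others, if there are any, add up on $B$ to a polynomial of degree
at most $p$. It suffices to write this polynomial with two constrained neurons.
For $p=0$, use \eqref{reflect} with $t=x_1$. For $p=1$, write the polynomial as
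$\alpha t+\beta$, where $t=\uu\cdot\x$ and $\|\uu\|=1$. Since $|t|\le X_B$
on $B$,
\[
\alpha t+\beta=\frac{\beta+\alpha X_B}{2X_B}\,\s(X_B+t)
+\frac{\beta-\alpha X_B}{2X_B}\,\s(X_B-t),
\]
as required.
\end{proof}

\section{Universal approximation property}\label{sec:universal}

We use the notation of \cite{QZX}. For $\Lambda\subseteq\R^d$ and
$T\subseteq\R$, let
\begin{equation}
\NN_D(\s;\Lambda,T)=\Span\{\s(\w\cdot\x+b):\w\in\Lambda,\ b\in T\},
\end{equation}
regarded as a space of functions on $D$. The networks \eqref{net} form
$\NN_D(\s;\R^d,\R)$, and the networks \eqref{cnet} form
$\NN_D(\s;\Sph^{d-1},\Theta)$, where $\Sph^{d-1}$ is the unit sphere. Binary
networks may be discontinuous, so a class is called dense in $C(K)$ when every
$f\in C(K)$ is a uniform limit on $K$ of its members.

As is classical (cf.\ \cite{DS,Pinkus99}), we pass through the space of
exponential sums
\begin{equation}
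\EE=\Span\{e^{\w\cdot\x}:\w\in\R^d\}.
\end{equation}
It contains the constants and is closed under multiplication. Below,
$K\subset\R^d$ is a nonempty compact set.

\subsection{Approximation of exponentials by networks}

\begin{proposition}\label{prop:exp}
For each $\w\in\R^d$, the function $e^{\w\cdot\x}$ is a uniform limit on $K$ of
networks \eqref{net}.
\end{proposition}

\begin{proof}
For $h>0$, let
\begin{equation}\label{G}
G(t)=c\sum_{k\in\Z}e^{kh}\,\s(t-kh),
\end{equation}
with $c>0$ chosen so that $G(0)=1$. The series converges uniformly for bounded
$t$, because its terms vanish for large positive $k$ and are $O(|k|e^{-|k|h})$
as $k\to-\infty$. Hence $G(\w\cdot\x)$ is a uniform limit on $K$ of networks.

Shifting the index gives $G(t+h)=e^hG(t)$, so $G(jh)=e^{jh}$ for all $j\in\Z$.
Since $G$ is nondecreasing, both $G(t)$ and $e^t$ lie in $[e^{jh},e^{(j+1)h}]$
when $jh\le t\le(j+1)h$. Therefore
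\[
|G(t)-e^t|\le(e^h-1)\,e^t,\qquad t\in\R.
\]
Put $t=\w\cdot\x$ and let $h\to0$.
\end{proof}

\subsection{Approximation of continuous functions by exponentials}

The next statement is immediate from the Stone--Weierstrass theorem. It also
has a short direct proof, which we give so that nothing is left to a citation.

\begin{proposition}\label{prop:dense}
Every $f\in C(K)$ is a uniform limit on $K$ of elements of $\EE$.
\end{proposition}

\begin{proof}
Given $\epsilon>0$, choose $\delta>0$ such that $|f(\x)-f(\z)|\le\epsilon$
whenever $\x,\z\in K$ and $\|\x-\z\|\le2\delta$. Choose $\z_1,\dots,\z_n\in K$
such that every point of $K$ is within $\delta$ of one of them. For
$\lambda>0$, set
\[
q_j(\x)=a\,e^{\lambda(\|\x\|^2-\|\x-\z_j\|^2)},\qquad
P=\sum_{j=1}^n f(\z_j)\,q_j,\qquad Q=\sum_{j=1}^n q_j,
\]
with $a=a(\lambda)>0$ so small that $Q\le1$ on $K$. The exponents are affine in
$\x$, so $P,Q\in\EE$.

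Let $\x\in K$ and pick $i$ with $\|\x-\z_i\|\le\delta$. If
$\|\x-\z_j\|>2\delta$, then
$q_j(\x)/Q(\x)\le q_j(\x)/q_i(\x)\le e^{-3\lambda\delta^2}$. Hence
\[
\left|\frac{P(\x)}{Q(\x)}-f(\x)\right|
\le\sum_{j=1}^n|f(\z_j)-f(\x)|\,\frac{q_j(\x)}{Q(\x)}
\le\epsilon+2n\,e^{-3\lambda\delta^2}\max_K|f|.
\]
Fix $\lambda$ so that the right side is at most $2\epsilon$. Since
$0\le 1-Q\le1-\min_KQ<1$ on $K$, the series
\[
\frac PQ=\sum_{m=0}^\infty P\,(1-Q)^m
\]
converges uniformly there. Its partial sums lie in $\EE$, and one of them is
within $3\epsilon$ of $f$.
\end{proof}

\subsection{Universal approximation by the constrained networks}

We can now state the two theorems of \cite{QZX} as one.

\begin{theorem}\label{thm:main}
Let $\s$ be the ReLU or the binary function, let $D\subseteq\R^d$ contain a
nonzero point, and let $\Theta$ be given by \eqref{XB}. Then
\begin{equation}\label{equal}
\NN_D(\s;\Sph^{d-1},\Theta)=\NN_D(\s;\R^d,\R),
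\end{equation}
and this space is dense in $C(K)$ for every nonempty compact set
$K\subseteq D$.
\end{theorem}

\begin{proof}
The left side of \eqref{equal} is contained in the right side by definition,
and Proposition \ref{prop:reduce} is the reverse inclusion. The right side is
dense in $C(K)$ by Propositions \ref{prop:exp} and \ref{prop:dense}.
\end{proof}

For $D=\R^d$ we have $\Theta=\R$, and we obtain \cite[Theorem 3.2]{QZX},
including density in $C(\R^d)$ for uniform convergence on compact sets. For
compact $D$ we have $\Theta=[-X_B,X_B]$, and the choice $K=D$ gives
\cite[Theorem 3.3]{QZX}.

\subsection{Relation to earlier proofs}\label{sec:compare}

The ingredients of Proposition \ref{prop:reduce} are in \cite{QZX}: rescaling,
reflection, and the fact that a neuron with a large threshold is constant or
affine on $D$. Siegel and Xu \cite[Section 3]{SX} argue one neuron at a time
for the ReLU, with a strictly larger threshold interval; see also
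\cite[Section 2]{DNPS}. The proofs in \cite{QZX,SX} distinguish zero weights
and three ranges of thresholds. Sorting neurons by their zeros leaves two
cases, and these serve for both activation functions and for both theorems.

For density, \cite{QZX} relies on \cite{LLPS}, a much more general theorem
whose proof uses mollification, differentiation in the weight and polynomial
approximation. Cybenko's proof \cite{Cybenko} uses the Hahn--Banach and Riesz
theorems and uniqueness of the Fourier transform. The elementary proof for the
ReLU in \cite[Appendix D]{PW} uses an integral representation, Riemann sums,
difference quotients and the Stone--Weierstrass theorem. The direct
constructions in \cite{Monico} and \cite{Sung} use three and two hidden layers,
respectively, and so do not give Theorem \ref{thm:main}.

The shortest earlier route known to us, and the closest to ours, applies the
Stone--Weierstrass theorem to exponential or trigonometric sums and then
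replaces each term by a univariate network \cite{DS,HSW,Telgarsky}. We keep
this outline and simplify both halves.

The univariate half is usually done by building a staircase from the increments
of the function, and by converting it, or making a second construction, for the
ReLU. In Proposition \ref{prop:exp} a shift of the summation index does this
work for both activation functions. Summing translates with geometric weights
is the device behind Schoenberg's exponential splines \cite{Schoenberg}. Here it
is applied to $\s$ itself, and monotonicity supplies the error bound.

In the other half, Proposition \ref{prop:dense} replaces the
Stone--Weierstrass theorem, whose usual proof needs a polynomial approximation
of $|t|$ and a lattice argument with two finite subcovers. The quotient $P/Q$
is the kernel average of Nadaraya and Watson \cite{Nadaraya,Watson}, written in
its familiar softmax form. Approximating by a quotient and then removing the
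denominator goes back to Runge's approach to the Weierstrass theorem; see
\cite{Pinkus00}. A normalized average over a finite net, followed by an
iterative division, is also used in \cite[Appendix B.1]{KBKCS} in the setting of
deep networks. The step is short here because the factor
$e^{-\lambda\|\x\|^2}$ cancels from the Gaussian weights, which leaves the
numerator and the denominator in $\EE$.

\section{Constraints for Multiple Hidden Layers}\label{sec:multiple}

Take a feedforward network with $M\ge3$ layers. Its input is $\y^{(1)}=\x$, its
hidden layers $\y^{(m)}\in\R^{J_m}$ have components
\begin{equation}\label{deep}
y_j^{(m)}=\s\bigl(\w_j^{(m-1)}\cdot\y^{(m-1)}+b_j^{(m)}\bigr),
\qquad m=2,\dots,M-1,
\end{equation}
and its output is a linear function of $\y^{(M-1)}$. In \cite[Section 4]{QZX}
the hidden weights are unit vectors and $|b_j^{(2)}|\le X_B$. For $m\ge3$ the
bound there is $|b_j^{(m)}|\le2^{m-2}X_B$ for the ReLU and $|b_j^{(m)}|\le1$
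for the binary function. When the widths may change, as they do in
\eqref{cnet}, all these constraints follow from a stronger statement. Its proof
uses the standard device of carrying a constant from layer to layer.

\begin{proposition}\label{prop:deep}
Every network \eqref{deep} has the same output on $D$ as a network of the same
depth in which all hidden weight vectors are unit vectors, the thresholds of the
first hidden layer lie in $\Theta$, and all later thresholds are zero.
\end{proposition}

\begin{proof}
Let $V_m$ be the span of $1,y_1^{(m)},\dots,y_{J_m}^{(m)}$, as functions on
$D$. We construct constrained layers $\hat\y^{(m)}$ whose components span a
space containing $V_m$. This suffices, since the output lies in $V_{M-1}$.

For $m=2$, apply Proposition \ref{prop:reduce} to $1=\s(1)$ and to each
$y_j^{(2)}$, and collect the neurons that occur. For $m\ge3$, the space $V_m$
is spanned by $J_m+1$ functions $\s(g)$ with $g\in V_{m-1}$, one of which is
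$\s(1)=1$. Discard those with $g\equiv0$, as they are multiples of this one. By
induction, each remaining $g$ equals $\vv\cdot\hat\y^{(m-1)}$ for some
$\vv\ne\mathbf 0$. By \eqref{scale}, $\s(g)$ is a multiple of
$\s(\vv\cdot\hat\y^{(m-1)}/\|\vv\|)$. Take these neurons as the components of
$\hat\y^{(m)}$.
\end{proof}

\section{Examples}\label{sec:examples}

Two examples, both checked by hand, mark the limits of the results.

\subsection{The domain $D=\{\mathbf 0\}$}\label{sec:degenerate}

Here $\Theta=\{0\}$, and every constrained neuron equals $\s(0)$ on $D$. For
the binary function $\s(0)\ne0$, so the conclusions of Theorem \ref{thm:main}
hold trivially. For the ReLU the constrained space is $\{0\}$, and both
conclusions fail. The hypothesis $X_B>0$ is therefore necessary for the ReLU.
It is implicit in \cite{QZX}, where the proof selects a number strictly between
$0$ and $X_B$.

\subsection{The additional neuron}

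Let $D$ be the closed unit ball, and let $N\equiv1=\s(\mathbf 0\cdot\x+1)$,
which has width one. Suppose that $N=c\,\s(\uu\cdot\x+b)$ on $D$, with
$\|\uu\|=1$ and $|b|\le1$. At $\x=-b\uu$ we get $c\,\s(0)=1$. This is
impossible for the ReLU. For the binary function it forces $c=2$, and then
$c\,\s(\uu\cdot\x+b)$ equals $0$ or $2$ off the hyperplane $\uu\cdot\x+b=0$,
again a contradiction. Thus $n+1$ cannot be replaced by $n$ in Corollary
\ref{cor:width}.

\section{Summary}\label{sec:summary}

We have given a self-contained proof of the equivalence and universal
approximation theorems of Qin, Zhou and Xiu. It consists of Propositions
\ref{prop:reduce}, \ref{prop:exp} and \ref{prop:dense}, and it treats the ReLU
and the binary function, and bounded and unbounded domains, together. The same
reasoning shows that on a bounded domain the constraints cost a network with
one hidden layer at most one neuron, and that a deeper network needs thresholds
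only in its first hidden layer.

\end{document}
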